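# A Shortest-Path Formula for the Quantum Query Complexity of Learning Symmetric Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle applies a known symmetric Boolean function $h$ to an unknown set of $k$ out of $n\ge 2k$ variables, and the learner has to find this set. The quantum query complexity of this task has been determined for a few individual functions: XOR, OR, exact-half and majority. We treat all symmetric functions at once.

We define $\Phi(h)$ as the length of a shortest path whose edge lengths count changes in the list of values of $h$. We prove that $O(\Phi(h))$ queries suffice and that $\Omega(\Phi(h)/\sqrt{\log\log k})$ are necessary. The complexity is $\Theta(\Phi(h))$ whenever $\Phi(h)$ is bounded or is at least a fixed power of $k$. Both general bounds are attained. In particular, there is a symmetric function of complexity $\Theta(\log k/\sqrt{\log\log k})$.

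## 1 Introduction

In exact learning, an unknown member of a known class of functions has to be identified from queries. A classical query returns one bit, but a quantum query can reveal much more. How much more depends delicately on the class. We describe this dependence for symmetric juntas.

**The problem and related work.** We view a symmetric Boolean function on $k\ge2$ bits as a non-constant map $h\colon\{0,\dots,k\}\to\{0,1\}$. In the problem $L_h^n$, a $k$-subset $A\subseteq[n]$ is hidden, a query $S\subseteq[n]$ returns $h(|A\cap S|)$, and the goal is to output $A$. We write $Q(L_h^n)$ for its bounded-error quantum query complexity.

The problem was posed by Ambainis and Montanaro [1]. For XOR, one query is enough [3]. Belovs [2] proved that the complexity is $\Theta(\sqrt k)$ for OR and $\Theta(k^{1/4})$ for exact-half. He also expressed the complexity for any $h$ as an optimisation problem with infinitely many spectral-norm constraints, and asked for its value on other functions. Montanaro and Shao [12] gave time-efficient algorithms, including a Fourier-sampling method that applies to further functions. Krivcenko, Nguyen and de Wolf [10] showed that the complexity for majority is $\Theta(\log k)$.

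**Our contribution.** The *depth* of an integer interval $I=\{x,\dots,y\}\subseteq\{0,\dots,k\}$ is $r=1+\min\{x,k-y\}$. A *window* is a pair $(I,d)$, where $h$ is not constant on $I$ and $d$ is an integer with $1\le d\le y-x\le r$. Let
$$N(I,d)=\frac1d\,\bigl|\{(u,v)\in I^2: 0<v-u\le d,\ h(u)\ne h(v)\}\bigr|.$$
For $i,j>0$, the *price* of the window at $(i,j)$ is
$$\sqrt{\frac{\max\{|I|,\sqrt{r/i}\}\cdot\max\{1,\,jd^2/r\}}{N(I,d)}}.$$
Let $c(i,j)$ be the least price of a window at $(i,j)$, and define
$$\Phi(h)=\min\Bigl\{\sum_{t=1}^T c(i_{t-1},i_t)\ :\ 1=i_0<i_1<\dots<i_T=k\text{ are integers}\Bigr\}.$$

**Theorem 1.** *For every non-constant $h$ and every $n\ge2k$:*

*(a) $Q(L_h^n)=O(\Phi(h))$;*

*(b) $Q(L_h^n)=\Omega\Bigl(\Phi(h)\big/\sqrt{\log(2+\min\{\Phi(h),\log k\})}\Bigr)$;*

*(c) for each fixed $\eta>0$, $Q(L_h^n)=\Theta(\Phi(h))$ whenever $\Phi(h)\ge k^\eta$.*

*The lower bounds are given by the positive-weighted adversary.*

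Thus a family of symmetric juntas can be learnt with $O(1)$ queries exactly when $\Phi$ is bounded on it. Also, negative weights improve the adversary bound for $L_h^n$ by at most a factor $O(\sqrt{\log\log k})$.

Part (c) contains the bounds for OR and exact-half. For a less obvious example, let $h^{-1}(1)=\{0,\lfloor k/2\rfloor\}$. Here $c(i,i)=\Theta(\min\{\sqrt i,(k/i)^{1/4}\})$, and a path through $i\approx k^{1/3}$ is optimal up to a constant factor. The complexity is therefore $\Theta(k^{1/6})$.

We prove (a) in Sections 3 and 4, and (b) and (c) in Section 5. In Section 6 we show that $\lfloor x/q\rfloor\bmod 2$ has complexity $\Theta(\log 2q)$, which interpolates between XOR and majority. We also construct a function attaining (b). So $\Phi$ does not always give the complexity up to a constant factor, and $\sqrt{\log\log k}$ is the exact order of its worst-case error.

**Previous techniques.** The upper bounds of [2] and [10] rest on dual solutions built for one function at a time. We use the reduction of [2, Section 4], which describes a symmetric adversary matrix by its $k+1$ eigenvalues.

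The lower bound of [10] adds up the normalised distance-$\ell$ graphs on $k$-subsets of $[2k]$ with weights $1/\ell$. Our matrix has the same shape, but uses geometrically spaced distances and weights that depend on $h$. A dyadic decomposition of distances also appears in [2, Section 6].

**Our techniques.** Informally, a learner holding $i$ elements of $A$ in superposition can steer $|A\cap S|$ to within $\sqrt{r/i}$ of a weight of depth $r$. If $h$ oscillates there at scale $d$, a query raises $i$ to about $r/d^2$ with some amplitude. The price is the reciprocal of this amplitude.

The actual proof of (a) bounds every adversary matrix. We turn the matrix into a polynomial on the sphere by the Berezin transform, in the spirit of Rieffel [15]. We cut the polynomial into frequency bands, one for each edge of the path. Each band is then bounded by a maximum principle, with the loss of only a constant factor.

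For (b), the weights are increments of the shortest-path distance. We estimate the resulting norm with the bilinear embedding theorem of Nazarov, Treil and Volberg [13].

## 2 Preliminaries

We write $a\lesssim b$ for $a=O(b)$ and $a\asymp b$ for $a=\Theta(b)$. Constants are absolute unless stated otherwise.

**Bernoulli sums.** We use the following standard facts [4, 14], the last of which is Bernstein's inequality.

**Fact 2.** *Let $Z$ be an integer shift of a sum of independent Bernoulli variables, with variance $v$. Hypergeometric variables are of this form. The distribution of $Z$ is unimodal. Its modes are within $1$ of the mean, and an integer mean is a mode. The largest point probability is $\asymp(1+v)^{-1/2}$, and $\Pr[|Z-\mathbb EZ|\ge t]\le2e^{-t^2/(2v+2t)}$.*

**Adversary bound.** Let $\Gamma$ be a real symmetric matrix with zero diagonal, indexed by the $k$-subsets of $[n]$. Let $\Gamma\circ\Delta_S$ be its submatrix with the rows on which $S$ returns $0$ and the columns on which $S$ returns $1$. Then $\mathrm{ADV}^\pm(L_h^n)$ is the maximum of $\|\Gamma\|$ subject to $\|\Gamma\circ\Delta_S\|\le1$ for all $S$. The positive-weighted bound also requires non-negative entries.

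Both bounds are non-decreasing in $n$, and $Q\asymp\mathrm{ADV}^\pm$ [9, 11]. The limit $Q_h=\lim_n\mathrm{ADV}^\pm(L_h^n)$ is finite [2].

Let $\varkappa_i^{(m,p)}\in\mathbb R^{m+1}$ be the orthonormal polynomial of degree $i$ for $\mathrm{Bin}(m,p)$, multiplied pointwise by the square root of the binomial weight.

**Theorem 3** (Belovs [2, Section 4]). *There are reals $g_0,\dots,g_k$ with $g_0=\max_i|g_i|=Q_h$ and $g_k=0$ such that the following holds. For all $0<m\le k$, $0\le t\le k-m$ and $0<p<1$, the submatrix of*
$$\sum_{i=0}^m g_{k-m+i}\,\varkappa_i^{(m,p)}\bigl(\varkappa_i^{(m,p)}\bigr)^*$$
*with rows $\{x:h(x+t)=0\}$ and columns $\{x:h(x+t)=1\}$ has norm at most $1$.*

In [2], the list $g$ is a limit point of the eigenvalue lists of permutation-invariant optimal matrices, and $g_0$ belongs to the constant vector. That the maximum can be placed at $g_0$ follows from the automorphism argument of [9]. Take an optimal $\Gamma$ and a unit vector $\xi$ with $\xi^*\Gamma\xi=\|\Gamma\|$, and average $\binom nk\,\Gamma\circ\xi\xi^*$ over all permutations of $[n]$. The result is feasible by Cauchy–Schwarz, and it has eigenvalue $\|\Gamma\|$ on the constant vector.

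**Windows.** The function $c(i,j)$ is non-increasing in $i$ and non-decreasing in $j$. For $\lambda,\mu\ge1$,
$$c(i/\lambda,\mu j)\le\lambda^{1/4}\mu^{1/2}c(i,j).\tag{1}$$
A subinterval of a window of depth $r$ has depth in $[r,2r]$. A *transition* is a window with $|I|=2$, and every window contains one. A transition of depth $r$ gives
$$c(i,j)\lesssim\max\{1,(r/i)^{1/4}\}\cdot\max\{1,(j/r)^{1/2}\}.\tag{2}$$

**Lemma 4.** *Let $(I,d)$ be a window of depth $r$, and let $N=N(I,d)$.*

*(a) $1\le N\le|I|$, and $N(I,d')\ge Nd'/(4d)$ for $1\le d'\le d$. In particular, all prices are at least $1$.*

*(b) Some $d'\le d$ satisfies $N(I,d')\ge\max\{N/4,\,d'/20\}$.*

*(c) Suppose $i/4\le j\le r$ and the price at $(i,j)$ is at most $c$. Then there is a window $(I',d')$ with $I'\subseteq I$ and*
$$|I'|\le10\sqrt{r/i},\qquad d'\le\sqrt{r/j},\qquad N(I',d')\ge d'/20,\qquad N(I',d')\gtrsim c^{-2}\sqrt{r/i}.$$

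*Proof.* Call a pair *mixed* if $h$ takes different values on it.

(a) Any $d+1$ consecutive points containing a transition contain at least $d$ mixed pairs, so $N\ge1$. The bound $N\le|I|$ is clear. Now split a mixed pair of length at most $2d'$ at its midpoint, rounded down. One half is mixed, and each pair arises as a half at most four times. Iterating gives the last inequality.

(b) If $N\ge d/20$, take $d'=d$. Otherwise, any $d+1$ consecutive points of $I$ contain fewer than $2N<d/10$ minority values. So the majority value is the same in all such subintervals, say $0$. There are at least $N/2$ ones in $I$. For $d'=\lceil4N\rceil\le5N$, each of them has at least $d'/2$ zeros of $I$ within distance $d'$. Hence $N(I,d')\ge N/4\ge d'/20$.

(c) Let $d_1=\min\{d,\lfloor\sqrt{r/j}\rfloor\}$. By (a), $N(I,d_1)\gtrsim c^{-2}\max\{|I|,\sqrt{r/i}\}$. Put $\lambda=\lceil2\sqrt{r/i}\rceil\ge d_1$. If $|I|\le2\lambda+1$, take $I'=I$. Otherwise, cover all pairs of length at most $d_1$ by $O(|I|/\lambda)$ subintervals of size $2\lambda+1$, and let $I'$ be the one maximising $N(I',d_1)$. Then apply (b) to $(I',d_1)$. ∎

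## 3 Reduction to the Sphere

This section replaces the list $g$ by a polynomial of low degree on the sphere.

Let $e_0,\dots,e_k$ be the Hamming-weight basis of the symmetric subspace of $(\mathbb C^2)^{\otimes k}$. We write $\Pi_{\le s}$, $\Pi_{\ge j}$ and $\Pi_{[a,b]}$ for its coordinate projectors. A unitary $U\in\mathrm U(2)$ acts on this space as $U^{\otimes k}$, which we also denote by $U$. Put
$$H=\mathrm{diag}(h(x)),\qquad H_U=U^*HU,\qquad\|\Gamma\|_h=\max_U\|\Gamma H_U-H_U\Gamma\|.$$
This seminorm is invariant under conjugation by $\mathrm U(2)$. The matrix
$$U_p=\begin{pmatrix}\sqrt{1-p}&\sqrt p\\ \sqrt p&-\sqrt{1-p}\end{pmatrix}$$
sends $e_i$ to $\pm\varkappa_i^{(k,p)}$. Every $U$ equals some $U_p$ multiplied on both sides by diagonal unitaries. So Theorem 3 with $m=k$ gives $\|\mathrm{diag}(g)\|_h\le1$.

For a point $z$ of the Bloch sphere, let $|z\rangle$ be the $k$-th tensor power of the corresponding qubit state. Integrals over the sphere use the uniform probability measure. Define
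$$\mathrm{Op}(F)=(k+1)\int F(z)\,|z\rangle\langle z|\,dz,\qquad\|F\|_h=\|\mathrm{Op}(F)\|_h.$$

By a *polynomial* $F(\vartheta)$ on the sphere we mean a real polynomial in $\cos\vartheta$, where $\vartheta$ is the angle from the north pole. We write $\|F\|$ for its sup norm. It is *odd* if $F(\pi-\vartheta)=-F(\vartheta)$. It has *band* $[a,b]$ if it is a combination of the Legendre polynomials $P_\ell(\cos\vartheta)$ with $a\le\ell\le b$.

For such $F$, the matrix $\mathrm{Op}(F)$ is diagonal with entries $\beta_i(F)=\int F\,d\beta_i$. Here $\beta_i$ is the law of $\vartheta$ for which $\sin^2(\vartheta/2)\sim\mathrm{Beta}(i+1,k-i+1)$.

Let $T_\rho F(z)$ be the mean of $F$ over the circle of angular radius $\rho$ around $z$. This operator multiplies the $\ell$-th Legendre coefficient by $P_\ell(\cos\rho)$. For a signed measure $\nu$ on $[0,\pi]$, let $\nu*F=\int T_\rho F\,d\nu(\rho)$, so that $(\nu*F)(0)=\nu(F)$. These operators commute, and they preserve bands and oddness. Since $T_\rho F$ is an average of rotated copies of $F$,
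$$\|\nu*F\|\le\|\nu\|_1\|F\|,\qquad\|\nu*F\|_h\le\|\nu\|_1\|F\|_h.$$

Fix a smooth function $\zeta\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For integers $a\ge1$, the kernel $\sum_\ell\zeta(\ell/a)(2\ell+1)P_\ell(\cos\vartheta)$ is $O(a^2(1+a\vartheta)^{-4})$ [5, Section 2.6], [8]. For real $D\ge1$, let $v_D$ be the signed measure on the sphere with this density, where $a=\lfloor D\rfloor$. For $0<D<1$, let $v_D$ be uniform. The multipliers of $v_D$ lie in $[0,1]$, equal $1$ for $\ell\le D$, and vanish for $\ell\ge2D$. Also,
$$\|v_D\|_1\lesssim1,\qquad\int\vartheta\,d|v_D|\lesssim1/D.\tag{3}$$

If $G$ has degree at most $D$, then Bernstein's inequality for trigonometric polynomials gives $|G(\vartheta)-G(0)|\le D^2\vartheta^2\|G\|/2$. Moreover, $\beta_i(\vartheta^2)\le\pi^2(i+1)/k$. Applying this to every $T_\rho G$, we get
$$\|\beta_i*G-G\|\le\frac{5D^2(i+1)}k\,\|G\|.\tag{4}$$

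Put $D(i)=\sqrt{k/i}\,/20$.

**Lemma 5.** *For each integer $i_*\ge1$ there is a constant $C$ with the following property. If $Q_h>C$, then $k>i_*$ and some odd polynomial $F$ of degree at most $D(i_*)$ satisfies $\|F\|_h\le1$ and $F(0)\ge Q_h/C$.*

*Proof.* First, $|g_{k-m}|\le C_m$, where $C_m$ depends only on $m$ and increases with it. Indeed, take $p=1/2$ in Theorem 3 and choose $t$ so that the submatrix is non-empty. Any one of its entries gives
$$2^{-m}|g_{k-m}|\le1+\max_{i<m}|g_{k-i}|.$$
In particular, large $Q_h$ forces large $k$.

Let $\Gamma=\mathrm{diag}(g)^2/Q_h^2$. By the Leibniz rule, $\|\Gamma\|_h\le2/Q_h$. Put $F_0(z)=\langle z|\Gamma|z\rangle$. We claim that $\mathrm{Op}(F_0)$ is the mean of $U\Gamma U^*$ when $U\in\mathrm{SU}(2)$ has density proportional to $(\mathrm{tr}\,U)^{2k}$, with the trace taken in $\mathbb C^2$.

It suffices to check this linear identity for the operators $|y\rangle\langle y|$, which span all operators. For Haar-random $U$, the vector $z=Uy$ is a uniform unit vector of $\mathbb C^2$, and $\mathrm{tr}\,U=2\,\mathrm{Re}\langle y,z\rangle$. Averaging over the phase of $z$ shows that both sides are proportional to $\int|\langle y,z\rangle|^{2k}|z\rangle\langle z|\,dz$. Both have trace $1$, so the claim holds. Hence $\|F_0\|_h\le2/Q_h$.

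We have $F_0(\vartheta)=\mathbb E\,g_X^2/Q_h^2$ for $X\sim\mathrm{Bin}(k,\sin^2(\vartheta/2))$. So $0\le F_0\le1$, and $F_0\ge3/4$ for $\vartheta\le1/\sqrt k$. By Markov's inequality,
$$F_0(\vartheta)\le\frac{s^2}{4m}+\Bigl(\frac{C_m}{Q_h}\Bigr)^2\qquad\text{for }\vartheta\ge\pi-s/\sqrt k.$$

In the rest of this proof, constants may depend on $i_*$. Let $\omega$ be the probability measure on the sphere with density proportional to $(\sin(a\vartheta/2)/\sin(\vartheta/2))^4$, where $a=\lceil D(i_*)/2\rceil$. This density has degree at most $D(i_*)$. Under $\omega$, the angle has mean $O(1/\sqrt k)$, and it is at most $1/\sqrt k$ with probability $\Omega(1)$. Thus $F_1=\omega*F_0$ satisfies
$$F_1(0)=\Omega(1),\qquad F_1(\pi)\le O(1/s)+\frac{s^2}{4m}+\Bigl(\frac{C_m}{Q_h}\Bigr)^2.$$
Choosing $s$, then $m$, then $C$ large gives $F_1(\pi)\le F_1(0)/2$. Take $F(\vartheta)=\frac{Q_h}4\bigl(F_1(\vartheta)-F_1(\pi-\vartheta)\bigr)$. ∎

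## 4 Upper Bound

We derive Theorem 1(a) from a bound on a single band.

**Proposition 6.** *There is an absolute integer $i_*$ such that, for $i_*\le i<j\le k$, every odd polynomial $G$ with band $[D(j),2D(i)]$ satisfies $\|G\|\lesssim c(i,j)\|G\|_h$.*

*Proof of Theorem 1(a).* As $\Phi\ge1$, we may assume that $Q_h$ is large and take $F$ from Lemma 5. In an optimal path, replace each $i_t$ by $\max\{i_t,i_*\}$ and delete repetitions. This does not increase the length. We have $v_{D(i_*)}*F=F$, and $v_{D(k)}*F=0$ because $F$ is odd. Therefore
$$F=\sum_t\bigl(v_{D(i_{t-1})}-v_{D(i_t)}\bigr)*F.$$
By (3) and Proposition 6, $Q_h\lesssim\|F\|\lesssim\Phi(h)$. ∎

The proposition follows from three lemmas, whose proofs we postpone.

**Lemma 7.** *If $h$ has a transition of depth $r$, and $G$ has band $[a,\sqrt{k/(10r)}]$ with $a>0$, then $\|G\|\lesssim a^{-1}\sqrt{k/r}\,\|G\|_h$.*

**Lemma 8.** *For each $\kappa\in(0,1/10]$ there is $\delta>0$ with the following property. Suppose $\|\Pi_{\ge j}H_U\Pi_{\le s}\|\ge\varepsilon>0$ for some $U$, some $s\ge0$ and an integer $0\le j\le k/2$. Then every odd $G$ with band $[\kappa\sqrt{k/(j+1)},\,\delta\sqrt{k/(s+1)}]$ satisfies $\|G\|=O_\kappa(\|G\|_h/\varepsilon)$.*

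**Lemma 9.** *There is an absolute $c_0\in(0,1/2]$ with the following property. Let $I$ have depth $r$, let $s\ge1/c_0$, and suppose $2\le|I|\le c_0\sqrt{r/s}$. Let $x_0\in I$ and $U=U_{x_0/k}$. Then some unit vector $\psi$ in the range of $\Pi_{\le s}$ satisfies*
$$\|\Pi_{\ge c_0r/d^2}H_U\psi\|^2\gtrsim N(I,d)\sqrt{s/r}$$
*for every window $(I,d)$ with $N(I,d)\ge d/20$.*

*Proof of Proposition 6.* Take a window of price $c=c(i,j)$, and let $r$ be its depth. Write $G=G_1+G_2$ with $G_1=v_{D(r)}*G$. Lemma 7, applied to a transition inside the window, gives $\|G_1\|\lesssim\sqrt{j/r}\,\|G\|_h\le c\,\|G\|_h$.

The polynomial $G_2$ has band $[D(j_1),2D(i)]$, where $j_1=\min\{j,r\}$. We may assume $j_1\ge i/4$, since otherwise $G_2=0$. Let $(I',d')$ be given by Lemma 4(c) at $(i,j_1)$. Let $\delta$ correspond to $\kappa=\sqrt{c_0}/20$ in Lemma 8, and put $s=\min\{\delta^2,c_0^2/100\}\,i$. For $i_*$ large, Lemma 9 applies to $(I',d')$ and yields
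$$\|\Pi_{\ge\lfloor c_0j_1\rfloor}H_U\Pi_{\le s}\|\gtrsim1/c.$$
The band of $G_2$ lies within the one allowed by Lemma 8, so $\|G_2\|\lesssim c\,\|G\|_h$. ∎

*Proof of Lemma 7.* Reflecting $h$ does not change the seminorm, so assume $h(r-1)\ne h(r)$. Let $\bar G=\frac1r\sum_{i<r}\beta_i*G$. By (4), $\|\bar G\|\ge\|G\|/2$.

Rotation by $\vartheta$ about a suitable horizontal axis acts as $e^{\vartheta Y}$, where $Y$ is antisymmetric and tridiagonal with $|Y[x-1,x]|=\frac12\sqrt{x(k-x+1)}$. With $\Gamma_\vartheta=e^{\vartheta Y}\mathrm{Op}(G)e^{-\vartheta Y}$, we have
$$\bar G(\vartheta)=\tfrac1r\,\mathrm{tr}(\Pi_{\le r-1}\Gamma_\vartheta),\qquad\bar G'(\vartheta)=\tfrac1r\,\mathrm{tr}\bigl([\Pi_{\le r-1},Y]\,\Gamma_\vartheta\bigr).$$
The commutator is supported on the entries $(r-1,r)$ and $(r,r-1)$. These entries of $\Gamma_\vartheta$ are at most $\|G\|_h$ in absolute value. So $\bar G$ is Lipschitz with constant $\sqrt{k/r}\,\|G\|_h$. Finally, $\bar G=\bar G-v_{a/2}*\bar G$ and $v_{a/2}$ has total mass $1$, so (3) completes the proof. ∎

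For Lemma 8, we need to know that several circle averages damp high frequencies, even when their radii are very different.

**Lemma 10.** *Let $M\ge3$ and $\sin\rho_1,\dots,\sin\rho_M\ge\theta>0$. If $G$ has band $[\kappa/\theta,\infty)$ with $\kappa>0$, then*
$$\|T_{\rho_1}\cdots T_{\rho_M}G\|\lesssim\Bigl(\frac1{\kappa M}+\frac M{\sqrt\kappa}\,(1+\kappa^2/8)^{-(M-3)/4}\Bigr)\|G\|.$$

*Proof.* Replacing $\rho$ by $\pi-\rho$ only reflects the function. So assume $\pi/2\ge\rho_1\ge\rho_2\ge\cdots$. For $\rho\le\pi/2$ and $y=\ell\sin\rho$,
$$P_\ell(\cos\rho)^4\le(1+y^2/2)^{-1}.\tag{5}$$
For $y\ge1$, this follows from $P_\ell(\cos\rho)^2\le2/(\pi y)$ [16, Theorem 7.3.3]. For $y\le1$, recall that $P_\ell(\cos\rho)$ is a convex combination of the values $\cos m\rho$ with $|m|\le\ell$, in which $m^2$ has mean $\ell(\ell+1)/2$. This gives $0\le P_\ell(\cos\rho)\le1-y^2/5$, and (5) follows.

Let $\nu$ be the law of the endpoint of a walk from the north pole with steps $\rho_1,\dots,\rho_M$ in uniformly random directions. Let $v=v_{\kappa/(2\theta)}$ and $\nu'=\nu-\nu*v$. Then $T_{\rho_1}\cdots T_{\rho_M}G=\nu'*G$, so it suffices to bound $\|\nu'\|_1$.

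The measure $\nu$ is supported on $|\vartheta-\rho_1|\le M\rho_2$. By (3), the mass of $|\nu'|$ outside the zone $|\vartheta-\rho_1|\le2M\rho_2$ is $O(1/(\kappa M))$. This zone has area $O(M^2\rho_1\rho_2)$. By Parseval's identity and (5), the density of $\nu'$ has squared $L^2$-norm at most
$$\sum_{\ell>\kappa/(2\theta)}(2\ell+1)\prod_tP_\ell(\cos\rho_t)^2\lesssim\sum_{\ell>\kappa/(2\theta)}\frac{(1+\kappa^2/8)^{-(M-3)/2}}{\ell^2\rho_1\rho_2\theta}\lesssim\frac{(1+\kappa^2/8)^{-(M-3)/2}}{\kappa\rho_1\rho_2}.$$
Cauchy–Schwarz on the zone finishes the proof. ∎

*Proof of Lemma 8.* We begin with two observations. The first is the Davis–Kahan argument [6]. Let $\Pi_1,\Pi_2$ be the projectors onto index sets $S_1,S_2$, and suppose $\|\Pi_2H_U\Pi_1\|\ge\varepsilon$. Evaluating the commutator of $\mathrm{Op}(G)$ and $H_U$ on the top singular vectors of $\Pi_2H_U\Pi_1$ gives, for every polynomial $G$,
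$$\min_{i\in S_1}\beta_i(G)-\max_{l\in S_2}\beta_l(G)\le\|G\|_h/\varepsilon.\tag{6}$$

Second, $\mathrm{Beta}(l+1,k-l+1)$ is the law of the $(l+1)$-st smallest of $k+1$ uniform variables. By Markov's inequality, it lies below $u$ with probability at most $(k+1)u/(l+1)$. Using this at both ends with $u=(j+1)/(4k+4)$, we get
$$\beta_l\Bigl(\sin\vartheta\ge\tfrac12\sqrt{(j+1)/k}\Bigr)\ge\tfrac12\qquad\text{for }j\le l\le k-j.\tag{7}$$

Suppose first that the stronger condition $\|\Pi_{[j,k-j]}H_U\Pi_{\le s}\|\ge\varepsilon$ holds. Replacing $G$ by a multiple of a suitable $T_\rho G$, assume $G(0)=\|G\|=1$. By (4) and (6), some $l_1\in[j,k-j]$ satisfies
$$(\beta_{l_1}*G)(0)\ge G(0)-5\delta^2-\|G\|_h/\varepsilon.$$
The same argument applies to $\beta_{l_1}*G$, and so on. After $8M$ steps,
$$(\beta_{l_1}*\dots*\beta_{l_{8M}}*G)(0)\ge1-8M\bigl(5\delta^2+\|G\|_h/\varepsilon\bigr).$$

Draw one radius from each $\beta_{l_t}$. By (7) and Chebyshev's inequality, with probability at least $3/4$, at least $M$ of them have sine at least $\frac12\sqrt{(j+1)/k}$. Choose $M=M(\kappa)$ so that Lemma 10, with $\kappa/2$ in place of $\kappa$, gives the factor $1/4$. Then the left-hand side is at most $1/2$. For small $\delta$, this yields $\|G\|_h\ge\varepsilon/(32M)$.

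In general, take a unit vector $\psi$ in the range of $\Pi_{\le s}$ with $\|\Pi_{\ge j}H_U\psi\|\ge\varepsilon$. Let $j'$ be the largest integer in $[0,j]$ with $\|\Pi_{[j,k-j']}H_U\psi\|^2\ge\varepsilon^2/2$. The stronger condition then holds with $j'$ and $\varepsilon/\sqrt2$, which settles the case $j'=j$.

If $j'<j$, maximality gives $\|\Pi_{\ge k-j'}H_U\psi\|^2\ge\varepsilon^2/2$. Let $G_1=v_D*G$ with $D=\sqrt{k/(j'+1)}/10$. The case already proved bounds $G-G_1$. To bound $G_1$, assume as before that $G_1(0)=\|G_1\|$, and take $\delta\le1/5$. By (4) and oddness,
$$\beta_i(G_1)\ge\tfrac45\|G_1\|\ \text{ for }i\le s,\qquad\beta_l(G_1)\le-\tfrac45\|G_1\|\ \text{ for }l\ge k-j'.$$
Now (6) gives $\|G_1\|\lesssim\|G\|_h/\varepsilon$. ∎

*Proof of Lemma 9.* Implied constants in this proof do not depend on $c_0$, which is chosen small enough. Put $p=x_0/k$ and $\sigma^2=kp(1-p)\asymp r$. Let $\pi_m$ be the mass function of $\mathrm{Bin}(m,p)$, let $\|\cdot\|_m$ be the norm of $L^2(\pi_m)$, and let $\nabla u(x)=u(x+1)-u(x)$. On $I$ we have $\pi_k\asymp\pi_{k-1}\asymp1/\sigma$.

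Here polynomials are in the variable $x$. Identify a function $u$ with the vector $U^*(u\sqrt{\pi_k})$. Then $\Pi_{\le s}$ projects onto the polynomials of degree at most $s$, and $H_U$ is multiplication by $h$. If $u$ has degree at most $j$, with $j\ge1$, and $m\in\{k-1,k\}$, then
$$\sigma^2\|\nabla u\|_{m-1}^2\lesssim j\|u\|_m^2,\qquad\|(x-x_0)u\|_m\lesssim(\sigma\sqrt j+j)\|u\|_m.\tag{8}$$
The first inequality says that total influence is bounded by the degree. The second follows from the three-term recurrence for Krawtchouk polynomials, in which multiplication by $x-mp$ has coefficients $i(1-2p)$ and $\pm\sqrt{i(m-i+1)p(1-p)}$.

*Step 1: the vector $\psi$.* Start from a string of weight $x_0$, and resample each bit from $\mathrm{Bernoulli}(p)$ with probability $\gamma\le1/2$. The new weight has mean $x_0$ and variance $\asymp\gamma\sigma^2$. If $\gamma\sigma^2\ge1$, Fact 2 shows that the probability of returning to $x_0$ is
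$$R(\gamma)=\sum_i(1-\gamma)^i\varkappa_i^{(k,p)}[x_0]^2\asymp\frac1{\sigma\sqrt\gamma}.$$
For a large absolute constant $a$, it follows that
$$\sum_{i\le s}\varkappa_i^{(k,p)}[x_0]^2\ge R(2a/s)-e^{-a}R(a/s)\gtrsim\sqrt s/\sigma.$$
So there is a polynomial $\varphi$ of degree at most $s$ with $\|\varphi\|_k=1$ and $\varphi(x_0)\gtrsim s^{1/4}$. For $x\in I$, Cauchy–Schwarz and (8) give
$$|\varphi(x)-\varphi(x_0)|^2\lesssim|I|\,s/\sigma\lesssim c_0\sqrt s.$$
Thus $\varphi\gtrsim s^{1/4}$ throughout $I$. Let $\psi$ be the vector corresponding to $\varphi$.

Fix $d$, and put $j=c_0r/d^2>s$ and $f=(1-2h)\varphi$. Let $u$ be the projection of $f$ onto the polynomials of degree less than $j$. We have to bound from below
$$E=\|f-u\|_k^2=4\|\Pi_{\ge j}H_U\psi\|^2.$$

*Step 2: the gradient of $u$.* We use a discrete form of an interpolation inequality of Fonseca and Mantegazza [7]. On any block of $2d+1$ consecutive integers, with unweighted Euclidean norms,
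$$d\|\nabla u\|\lesssim\|u-f\|+d\|\nabla\varphi\|+d^2\|\nabla^2u\|.\tag{9}$$
Indeed, the Poincaré inequality gives an affine function $\lambda$ of slope $b$ with $\|u-\lambda\|+d\|\nabla u-b\|\lesssim d^2\|\nabla^2u\|$. It also shows that $|f|=|\varphi|$ is within $O(d\|\nabla\varphi\|)$ of a constant. Hence the distance from $|\lambda|$ to a constant is at most a constant times the right-hand side of (9). On one half of the block, $\lambda$ does not change sign, so this distance is $\gtrsim|b|d^{3/2}$. This proves (9).

Cover the range $|x-x_0|\le\sigma^2/(4d)+1$ by such blocks, overlapping only at endpoints. All of them lie within $\sigma^2/(2d)$ of $x_0$. There, $\pi_k(x+1)/\pi_k(x)=e^{O(1/d)}$ and $\pi_k\asymp\pi_{k-1}\asymp\pi_{k-2}$. So all these weights are comparable on each block.

By (8), the points outside the range contribute $O(d^2j/\sigma^2)\|\nabla u\|_{k-1}^2$ to $\|\nabla u\|_{k-1}^2$. The same bound holds for $d^2\|\nabla^2u\|_{k-2}^2$, and $d^2j/\sigma^2\lesssim c_0$. Squaring (9) and summing with weights, we obtain
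$$d^2\|\nabla u\|_{k-1}^2\lesssim E+d^2s/\sigma^2+c_0d^2\|\nabla u\|_{k-1}^2.$$
The last term is absorbed by the left-hand side.

*Step 3: counting pairs.* Let $N=N(I,d)$. Each of the $Nd$ pairs $x<y$ counted by $N$ has $|f(x)-f(y)|^2\gtrsim\sqrt s$. Therefore
$$\sqrt s\lesssim(f-u)(x)^2+(f-u)(y)^2+d\sum_{x\le z<y}\nabla u(z)^2.$$
A point is an endpoint of at most $2d$ pairs, and a given $z$ occurs for at most $d^2$ pairs. Summing over the pairs and dividing by $d\sigma$ gives
$$N\sqrt s/\sigma\lesssim E+d^2\|\nabla u\|_{k-1}^2\lesssim E+d^2s/\sigma^2.$$
Since $d\le20N$ and $d\sqrt s/\sigma\lesssim c_0$, the last term is again absorbed. Hence $E\gtrsim N\sqrt{s/r}$. ∎

## 5 Lower Bound

By monotonicity, it suffices to take $n=2k$. We may also assume $k\ge4$, since $\Phi=O(1)$ otherwise.

Put $m=\lfloor\log_4k\rfloor$. For $1\le b\le m$, let $J_b$ be the transition matrix that replaces $\lfloor k/4^b\rfloor$ random elements of $A$ by as many random elements of its complement. It is symmetric and stochastic, with zero diagonal. We use
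$$\Gamma=\sum_bw_bJ_b,\qquad w_b\ge0,\qquad\|\Gamma\|=W:=\sum_bw_b,$$
where $w_b=0$ for $b\notin[1,m]$.

**Proposition 11.** *Let $\alpha\ge1$ be an integer, and assume:*

1. *$w_{b_1}+\dots+w_{b_2}\lesssim c(4^{b_1},4^{b_2})$ for all integers $b_1\le b_2$;*
2. *the non-zero terms of the sequence $w_b2^{-b/2}$ are non-increasing;*
3. *every non-zero $w_b$ is at least $2^{-\alpha}W$.*

*Then $\|\Gamma\circ\Delta_S\|\lesssim\sqrt\alpha$ for all $S$.*

We first deduce the rest of Theorem 1.

*Proof of Theorem 1(b).* Let $V(i)$ be the shortest-path distance from $1$ to $i$. It is non-decreasing, and $\Phi\le2V(4^m)$ by (1). Start with $w_b=\lfloor V(4^b)\rfloor-\lfloor V(4^{b-1})\rfloor$. These weights sum to between $\Phi/4$ and $\Phi$, and they satisfy condition 1 by (1).

Set to zero the weights below $\Phi/(8m)$. Then keep $w_b$ only if $w_b2^{-b/2}\ge w_{b'}2^{-b'/2}$ for all $b'>b$. Each weight discarded in this step is at most $2^{-(b'-b)/2}w_{b'}$ for some kept $b'>b$. Hence $W\gtrsim\Phi$. Condition 2 now holds, and condition 3 holds as soon as $2^\alpha\ge\min\{\Phi,8m\}$. ∎

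*Proof of Theorem 1(c).* Let $K=1+\lceil\max_{1\le i\le k}c(i,i)\rceil$. A single non-zero weight $w_b=c(4^b,4^b)$ satisfies Proposition 11 with $\alpha=1$. By (1), the positive-weighted adversary bound is therefore $\Omega(K)$.

We claim that, from any $i<k$, a path of length $O(K)$ reaches $\min\{k,Ki\}$. Let $r$ be the depth of an optimal window for $c(i,i)$.

Suppose $r\ge i$, and put $\lambda=\sqrt{r/i}$. Lemma 4(c) gives $(I',d')$ with $|I'|\lesssim\lambda$, $d'\le\lambda$ and $N(I',d')\gtrsim\max\{d',\lambda/K^2\}$. If $d'\le\lambda/\sqrt K$, its price at $(i,Ki)$ is $O(K)$. Otherwise, let $d''=\lceil\lambda/\sqrt K\rceil\le d'$. By Lemma 4(a), $N(I',d'')\gtrsim d''$. So the squared price of $(I',d'')$ is $\lesssim\max\{\lambda/d'',Kd''/\lambda\}\le K$.

Suppose $r<i$. Then $i\le K^2r$. Let $r_*$ be the largest depth below $i$ of any window, and put $i'=2K^2r_*>i$. By (2), $c(i,i')\lesssim K$, so we may assume $i'<\min\{k,Ki\}$. An optimal window for $c(i',i')$ has depth $r'\ge i'/K^2>r_*$, hence $r'\ge i$. If $r'\ge i'$, the previous case applies at $i'$. Otherwise, (2) gives $c(i',Ki)\lesssim\sqrt K$.

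The claim implies $\Phi\lesssim K(1+\log k/\log K)$. If $\Phi\ge k^\eta$, then $K\gtrsim k^\eta/\log k$, and so $\Phi=O_\eta(K)$. ∎

We turn to Proposition 11. Fix $S$, and let $p_b(x,y)$ be the probability that $J_b$ changes $|A\cap S|$ from $x$ to $y$. The matrix $\Gamma\circ\Delta_S$ is non-negative and invariant under the permutations preserving $S$. So its norm is attained on vectors that depend only on $|A\cap S|$. In the orthonormal basis of normalised indicators of the values of $|A\cap S|$, the matrix $J_b$ has entries
$$\bar J_b[x,y]=\sqrt{p_b(x,y)\,p_b(y,x)}.$$

**Lemma 12.** *Let $x<y$, $s=y-x$, $R=\min\{y,k-x\}$ and $L=\sqrt R/2^b$. Then, uniformly in $S$,*
$$\bar J_b[x,y]\lesssim\min\{L,1/L\}\,e^{-\Omega(s/(1+L))}.$$

*Proof.* Let $\gamma=\lfloor k/4^b\rfloor/k\le1/4$, so that $L^2/2\le\gamma R\le L^2$. A move from $y$ to $x$ removes at least $s$ of the $y$ elements of $A\cap S$. A move from $x$ to $y$ removes at least $s$ of the $k-x$ elements of $A\setminus S$. Thus
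$$\bar J_b[x,y]^2\le\binom Rs\gamma^s\le L^{2s}/s!,$$
which settles the case $L\le1$.

Let $L>1$. Let $Z_u$ and $Z'_v$ be independent hypergeometric variables counting marked items among $\gamma k$ drawn from $k$, of which $u$, respectively $v$, are marked. The variance of $Z_u$ is $\asymp\gamma\min\{u,k-u\}$. A step from $x$ leads to $x-Z_x+Z'_{|S|-x}$. By Fact 2, both $p_b(x,y)$ and $p_b(y,x)$ are $\lesssim(1+\gamma\max\{0,R-s\})^{-1/2}$. This is $O(1/L)$ if $s\le8L$ or $s\le R/2$.

It remains to treat $s>8L$. Suppose $|S|\ge x+y$. A step from $y$ stochastically dominates $y-Z_y+Z'_x$, which has mean at least $x+3s/4$ and variance $O(L^2)$. By unimodality and Bernstein's inequality,
$$p_b(y,x)\le\frac2s\Pr[y-Z_y+Z'_x\le x+s/2]\lesssim\frac1s\,e^{-\Omega(s/L)}.$$
If $|S|<x+y$, a step from $x$ is dominated by $x-Z_x+Z'_y$, and the same bound holds for $p_b(x,y)$. The other probability is $O(1/L)$ if $s\le R/2$, while $1/s\lesssim1/L^2$ if $s>R/2$. In both cases, the product is $\lesssim L^{-2}e^{-\Omega(s/L)}$. ∎

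The next lemma is the dyadic version of Proposition 11. Let $\mathcal D_0,\mathcal D_1,\dots$ be finitely many successively finer dyadic partitions of an integer interval. Let $E_t$ average over the cells of $\mathcal D_t$, and put $a_t=E_th$ and $\mu_t=\min\{a_t,1-a_t\}$.

**Lemma 13.** *Let $\lambda_t\ge0$ have sum $\Lambda$, and let each non-zero $\lambda_t$ be at least $2^{-\alpha}\Lambda$. Write $\Lambda(t,t')=\lambda_t+\dots+\lambda_{t'}$. Suppose $\Lambda(t,t')^2E_t\mu_{t'}\le1$ pointwise for all $t\le t'$. Then the submatrix of $\sum_t\lambda_tE_t$ with rows in $h^{-1}(0)$ and columns in $h^{-1}(1)$ has norm $O(\sqrt\alpha)$.*

*Proof.* We apply the bilinear embedding theorem ([13]; see [17, Theorem 2.1]) to the counting measures on $h^{-1}(0)$ and $h^{-1}(1)$. It states that the norm is $O(C)$ provided that, for every $t_0$ and every cell of $\mathcal D_{t_0}$,
$$\mathbb E\Bigl[(1-h)\Bigl(\sum_{t\ge t_0}\lambda_ta_t\Bigr)^2\Bigr]\le C^2a_{t_0},$$
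and the same holds with $h$ replaced by $1-h$. The expectation is over a uniform point of the cell. By symmetry, it suffices to check the displayed condition.

The sequence $a_t$ is a martingale, and $\mu_t$ is a supermartingale. The assumptions give
$$\sum_{t'\ge t}\lambda_{t'}E_t\mu_{t'}\le\int_0^\infty\min\{\mu_t,y^{-2}\}\,dy=2\sqrt{\mu_t},\tag{10}$$
$$\sum_{t'\ge t}\lambda_{t'}\Lambda(t,t')E_t\mu_{t'}\le\sum_{t'\ge t,\ \lambda_{t'}>0}\frac{\lambda_{t'}}{\Lambda(t,t')}\le1+\alpha.\tag{11}$$
We have $\sum\lambda_ta_t\le X+Y$, where $X=\sum\lambda_t\mathbf 1[a_t>1/2]$ and $Y=\sum\lambda_t\mu_t$, with sums over $t\ge t_0$.

Let $\tau$ be the first time with $a_t>1/2$. It exists with probability at most $2a_{t_0}$. We have $X^2\le2\sum_{t\ge\tau}\lambda_t\Lambda(\tau,t)\mathbf 1[a_t>1/2]$, and $E_t(1-h)=\mu_t$ when $a_t>1/2$. So (11) gives $\mathbb E[(1-h)X^2]\lesssim\alpha a_{t_0}$.

By (10), $\mathbb EY^2\le4\,\mathbb E\sum_t\lambda_t\mu_t^{3/2}$. The terms with $\mu_t\le\Lambda^{-2}$ contribute at most $\mu_{t_0}$ to the last expectation. The other non-zero terms have $\mu_t\le\lambda_t^{-2}\le4^\alpha\Lambda^{-2}$, so $\mu_t$ lies in one of $\alpha$ ranges $(y,4y]$.

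The sequence enters such a range with probability at most $\mu_{t_0}/y$. By (10) at the first entry, the range contributes at most $(\mu_{t_0}/y)\cdot2\sqrt y\cdot4\sqrt y=8\mu_{t_0}$. Hence $\mathbb EY^2\lesssim\alpha\mu_{t_0}\le\alpha a_{t_0}$. ∎

*Proof of Proposition 11.* All matrices here are non-negative, so entrywise upper bounds suffice. Consider $x<y$ with $h(x)\ne h(y)$, in the notation of Lemma 12. A transition between $x$ and $y$ has depth in $[\max\{1,R-s+1\},R]\subseteq[R/s,R]$. By condition 1 and (2),
$$w_b^2\lesssim\max\{1,L\}\cdot\max\{1,s/L^2\}.$$

We divide the terms $w_b\bar J_b[x,y]$ into three groups. For those with $L\le1$, the non-zero values of $w_bL$ are $O(\sqrt s)$, and they decrease geometrically by condition 2. So these terms sum to $O(\sqrt s)e^{-\Omega(s)}$. The terms with $L>1$ and $R\le1024s$ have $L\lesssim\sqrt s$, and they sum to $O(\sqrt s)e^{-\Omega(\sqrt s)}$. Both groups form matrices with bounded row and column sums, hence of norm $O(1)$.

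In the third group, $L>1$ and $R>1024s$. Sort the pairs by $a=\lfloor\log_4R\rfloor\ge5$. Both $x$ and $y$ are at distance between $R-s$ and $R$ from $\{0,k\}$. So each point occurs for $O(1)$ values of $a$, and it suffices to treat one value.

Note that $1\le b\le a$. Let $u\ge a-b$ be the least integer with $2^u\ge s$, and put $z=u-a+b\ge0$. Then $0\le u\le2a-6$. By Lemma 12, the entry $(x,y)$ is at most a constant times
$$\sum_{z\ge0}2^ze^{-\Omega(2^z)}\sum_{u=0}^{2a-6}w_{a+z-u}\,2^{-u}\,\mathbf 1[s\le2^u].\tag{12}$$

Take a dyadic grid with top cells of size $2^{2a-5}$ and a uniformly random shift. If $s\le2^u$, then $x$ and $y$ share a cell of size $2^{u+1}$ with probability at least $1/2$. So $2^{-u}\mathbf 1[s\le2^u]$ is at most four times the expected entry of the operator that averages over these cells.

Fix $z$ and the shift, and keep only the top cells that meet one of our pairs. Each lies in $\{0,\dots,k\}$. Its subintervals have depth $\asymp4^a$, and this depth exceeds their length.

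Let $I$ be a cell of size $2^{u+1}$. Suppose the minority fraction of $h$ on its subcells of size $2^{u'+1}$ has average $\mu>0$. Then $(I,2^{u'+1}-1)$ is a window with $N\ge\mu|I|/2$. Its price at $(4^{a+z-u},4^{a+z-u'})$ is $O(2^z/\sqrt\mu)$. Condition 1 gives
$$\Bigl(\sum_{v=u'}^uw_{a+z-v}\Bigr)^2\mu\lesssim4^z.$$
So Lemma 13 applies in each top cell after the weights are divided by $O(2^z)$. The inner sum in (12) therefore contributes norm $O(2^z\sqrt\alpha)$. Averaging over the shift and summing over $z$ completes the proof. ∎

## 6 Sharpness of the Bounds

We give two families with $\Phi=O(\log k)$. The first attains the upper bound of Theorem 1, and the second attains the lower bound.

**Proposition 14.** *Let $h(x)=\lfloor x/q\rfloor\bmod2$ for an integer $1\le q\le(k+1)/2$. Then $Q(L_h^n)\asymp\Phi(h)\asymp\log2q$ for all $n\ge2k$.*

The cases $q=1$ and $q=(k+1)/2$ are XOR [3] and majority [10].

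*Proof.* Assume $k$ is large. If $q\le\sqrt k$, a central window of size about $3\sqrt k$ with $d=q$ gives $c(1,k/q^2)=O(1)$. For $\max\{1,k/q^2\}\le i\le k$, take $d=\lceil\sqrt{k/i}\rceil$ and a window of size $2d$ centred on a transition of depth $\Omega(k)$. This gives $c(i,4i)=O(1)$. Hence $\Phi\lesssim\log2q$.

For the lower bound, let $w_b=1$ for those $b\in[1,m]$ with $2^b\ge\sqrt k/q$, and $w_b=0$ otherwise. Then $W\ge\frac12\log_2q-O(1)$. By Lemma 12, $\sum_bw_b\bar J_b[x,y]\lesssim s^{-1}e^{-\Omega(s/q)}$. The entries with $s>q$ have bounded row and column sums. The entries with $s\le q$ and $h(x)\ne h(y)$ join adjacent runs of $h$, so they have norm $O(1)$ by Hilbert's inequality. ∎

**Theorem 15.** *For infinitely many $k$, there is a function $h$ with $\Phi(h)\asymp\log k$ and $Q(L_h^n)\asymp\log k/\sqrt{\log\log k}$ for all $n\ge2k$.*

*Proof.* Let $\alpha$ be a large integer. In this proof, $u=4^\alpha$, $m=u^2$ and $k=16^m$. The function $h$ vanishes outside the following intervals.

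- It equals $1$ on a *run* of $2^m$ weights starting at $4^m$.
- It alternates on the $2^m$ weights starting at $k/2$.
- For $0\le b\le m-u$, let $I_b$ be the interval of size $2^{m-b}$ starting at $4^m+100(b+1)2^m$. On $I_b$, the function is the XOR of *combs* numbered $a=2,\dots,\alpha$. Put $\tau_a=2^{-4^a}|I_b|$. Comb $a$ divides $I_b$ into periods of length $16^a\tau_a$, and it equals $1$ on the last $\tau_a$ points of each period, which form a *tooth*.

The left end of the run gives $c(4^b,4^{b+1})=O(1)$ for $0\le b<m$. The alternating interval gives $c(4^m,k)=O(1)$. So $\Phi\lesssim m$.

*Step 1: $\Phi\gtrsim m$.* It suffices to prove $c(i,j)\gtrsim\log(j/i)$ for $1\le i<j\le4^m/2$. Every window has depth $r\ge4^m/2$. Apply Lemma 4(c) to an optimal window, and put $\lambda=\sqrt{r/i}$, $\xi=\sqrt{j/i}$ and $y=\log_22\xi$. The resulting window has $|I'|\le10\lambda$ and $d'\le\lambda/\xi$, and it meets just one of the intervals above. We need to show $N(I',d')\lesssim\lambda/y^2$.

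For the run, $N\lesssim d'\le\lambda/\xi$. For the alternating interval, $N\lesssim2^m\lesssim\lambda/\xi$. For $I_b$, we use that $N$ is subadditive under XOR. The interval $I'$ meets $O(\min\{2^{4^a},1+\lambda/(16^a\tau_a)\})$ teeth of comb $a$, and each contributes at most $2\min\{d',\tau_a\}$ to $N$. We split the combs as follows.

- Those with $4^a\le y/2$ contribute $O(\lambda/\sqrt\xi)$ in total.
- Of the others, those with $\tau_a>10\lambda$ have their transitions on a common grid of spacing greater than $|I'|$. Their XOR has at most one transition in $I'$ and contributes $O(d')$.
- The rest contribute $O\bigl(\sum_a(\min\{\lambda/\xi,\tau_a\}+\lambda/16^a)\bigr)=O(y\lambda/\xi+\lambda/y^2)$.

All these bounds are $O(\lambda/y^2)$. By Theorem 1(b), it remains to prove $Q_h\lesssim m/\sqrt\alpha$.

*Step 2: using all combs at once.* Let $b_0$ be a large constant. We may assume that $Q_h$ is large and take $F$ from Lemma 5, of degree at most $D(4^{b_0})$. Put $F_b=v_{D(4^b)}*F$. By Proposition 6,
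$$\|F_m\|\lesssim1,\qquad\|F_b-F_{b+1}\|\lesssim1\quad(b_0\le b<m).\tag{13}$$

Fix $b_0\le b<m-u$. Comb $a$ alone has $N(I_b,\tau_a)\ge16^{-a}|I_b|/2$. The combs $a'>a$ change this by at most $\frac2{15}16^{-a}|I_b|$ in total. Each comb $a'<a$ changes it by at most $2|I_b|\tau_a/\tau_{a'}$. Hence $N(I_b,\tau_a)\ge16^{-a}|I_b|/4\ge\tau_a/20$.

Apply Lemma 9 to $I_b$ with $s=c_0^24^b$, and put $\mu(l)=|\langle e_l,H_U\psi\rangle|^2$. For every $a$, the measure $\mu$ has mass $\gtrsim16^{-a}$ on $l\ge c_04^{b+4^a}$.

Its mass on $l>k/2$ is negligible. Indeed, let $X=\mathrm{diag}(0,\dots,k)$ and $X_U=U^*XU$. A one-qubit calculation gives $X\preceq2X_U+2x_0$ and $X_U\preceq2X+2x_0$. The projector $H_U$ commutes with $X_U$, so $\sum_ll\,\mu(l)\le4s+6x_0\lesssim\sqrt k$. The mass on $l>k/2$ is thus $O(k^{-1/2})$.

Going from $a=\alpha$ downwards, we can now choose measures $\mu_a$ with $\sum_a\mu_a\le\mu$, where $\mu_a$ has mass $c_116^{-a}$ and is supported on $[c_04^{b+4^a},k/2]$. Here $0<c_1\le1$ is a constant. Let $\nu_b$ be the measure $\sum_a4^a\sum_l\mu_a(l)\beta_l$, completed to a probability measure by an atom at $0$.

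Let $G=T_{\rho_1}\cdots T_{\rho_t}F_b$ for arbitrary radii. Summing (4) over the pieces in (13) gives $|\beta_i(G)-G(0)|\lesssim1$ for $i\le s$. Since $\|G\|_h\lesssim1$, it follows that
$$\sum_l\mu(l)\bigl(\beta_l(G)-G(0)\bigr)^2=\bigl\|(\mathrm{Op}(G)-G(0))H_U\psi\bigr\|^2\lesssim1.$$
By Cauchy–Schwarz,
$$|\nu_b(G)-G(0)|\lesssim\sqrt\alpha.\tag{14}$$

*Step 3: a random path.* Define the *rank* of a radius $\rho$ as $\lfloor\log_2(\sqrt k\sin\rho)\rfloor$, truncated to $[b_0,m]$. By (7), for $\rho\sim\nu_b$,
$$\mathbb E\,(\mathrm{rank}(\rho)-b)_+\gtrsim\sum_a4^{-a}\bigl(4^a-O(1)\bigr)_+\gtrsim\alpha.$$

Start with three radii equal to $0$. At time $t\ge0$, let $b_t$ be the third largest rank so far, capped at $m-u$. Stop if $b_t=m-u$, and otherwise draw $\rho_{t+1}\sim\nu_{b_t}$. The sum of the three largest ranks is at most $3m$, and it grows by $\Omega(\alpha)$ in expectation at each step. So the expected number of steps is $O(m/\alpha)$.

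Consider the bounded process $Y_t=(T_{\rho_1}\cdots T_{\rho_t}F_{b_t})(0)$, which starts at $F(0)$. By (14), applying $T_{\rho_{t+1}}$ changes it by $O(\sqrt\alpha)$ in conditional expectation.

If $b_{t+1}>b_t$, then three of the radii have sine at least $2^{b_{t+1}}/\sqrt k$. By Lemma 10 with $M=3$ and by (13), replacing $F_{b_t}$ by $F_{b_{t+1}}$ changes the value by
$$O\Bigl(\sum_{b<b_{t+1}}2^{-(b_{t+1}-b)/2}\Bigr)=O(1).$$
At the stopping time, $|Y_t|\le\|F_{m-u}\|\lesssim u$. Therefore
$$Q_h\lesssim F(0)\lesssim u+\sqrt\alpha\cdot m/\alpha\lesssim m/\sqrt\alpha.\qquad∎$$

## 7 Discussion

The quantity $\Phi(h)$ gives the quantum query complexity of learning a symmetric junta up to a constant factor in the bounded and polynomial regimes, and up to $O(\sqrt{\log\log k})$ in general. We do not have an elementary formula that is tight up to a constant for every $h$. Theorem 15 shows that such a formula must account for windows that make progress on many scales at once.

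The remaining gap between the positive-weighted and the general adversary bound for these problems is $O(\sqrt{\log\log k})$, and we do not know whether it is bounded. Our upper bound concerns queries only. It is open whether the gate-efficient implementation of [10] extends from majority to every symmetric function.
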